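# When Can a Good Generator Be the Best Decision-Maker? An Information Threshold for Doubly Robust Counterfactual Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual generator is trained once on confounded logs and then used to compare policies under utilities chosen later. We determine when an accurate generator can match the doubly robust regret of an analyst who knows the utility. Let $N$ be the effective sample size, and let $\varepsilon_\alpha,\varepsilon_\psi$ be the errors of the Riesz representer and of the pilot generator. The answer depends on $\Gamma$, the probability that a pilot rollout carries more than about $\log N$ nats of information about its input.

For every pilot with atomless outcomes, and with no smoothness, dimension or entropy conditions, we prove three results, which match up to logarithms. (1) The minimax error of a generator is $N^{-1/2}+\varepsilon_\alpha\varepsilon_\psi+\min\{\varepsilon_\psi,\varepsilon_\alpha\Gamma\}$. (2) When the last term dominates, every generator with error well below $\Gamma$ also pays it in regret. (3) A generator with a deliberate error of order $\Gamma$ does not. For clusters of interacting units, the transition occurs at the Shannon capacity of the pilot. With too few samples, every good generator is a polynomially suboptimal decision-maker.

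## 1 Introduction

The appeal of a counterfactual generator is reuse: one model of images, videos or patient records can be scored under many utilities. Kim, Zhu, Zabih and Santacatterina (2026) ask whether good generators are good decision-makers. They combine doubly robust generation with policy learning, and bound regret by generator error.

The natural benchmark is an analyst who knows the utility. Augmented inverse probability weighting (AIPW) gives that analyst a root-$n$ error plus a product of nuisance errors (Robins et al., 1994; Dudík et al., 2011). For value estimation, this rate is optimal without structural assumptions (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Three obstacles separate generators from this benchmark.

First, existing guarantees need the counterfactual law to be learnable. DoubleGen (Luedtke and Fukumizu, 2025), ADIGen (Kim et al., 2026) and recent flow-matching methods (Dance et al., 2026; Guan et al., 2026) debias a training objective over a model class. Their accuracy therefore also depends on the approximation and estimation errors of that class. For high-dimensional outcomes, these can exceed the bias being removed.

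Second, a generator cannot subtract. The AIPW estimate of a law is a signed measure, so it cannot be sampled. For one prespecified outcome, targeted or calibrated estimators restore nonnegativity (van der Laan and Rubin, 2006; Tan, 2010). A reusable generator must do so before seeing the utility.

Third, accuracy and decision quality are different objectives. Their mismatch is documented empirically (Lambert et al., 2020; Kim et al., 2026). That evidence concerns particular training procedures, and leaves open whether a better procedure could achieve both.

We address the three obstacles in turn.

**1. Doubly Robust Resampling.** We construct nonnegative weights on the logged outcomes, without reference to any utility. For each bounded utility, the error is of order $N^{-1/2}+\varepsilon_\alpha(\varepsilon_\psi+\Gamma)$ (Theorem 1). The size of the outcome space plays no role.

**2. The Minimax Error of Every Pilot.** The better of this resampler and the plug-in generator is minimax optimal, up to a logarithm in the level defining $\Gamma$ (Theorem 2). The lower bound holds for each fixed pilot.

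**3. Fidelity Costs Regret.** When $\Gamma$ is large, doubly robust regret requires an inaccurate generator. An error of order $\Gamma$ is sufficient and, up to logarithms, necessary (Theorem 3). Corollary 3.1 locates the transition at Shannon capacity.

## 2 Policy Learning with a Reusable Generator

**Data.** We observe $n$ i.i.d. clusters $(X_i,A_i,Y_i)$ in standard Borel spaces. Covariates follow $P_X$, and the joint intervention follows an unknown logger $\pi_b(\cdot\mid X)$. We call $W=(X,A)$ the *input* and write $P$ for its law. The joint outcome follows $\psi_0(\cdot\mid W)$. There is no unmeasured confounding, and interference within a cluster is unrestricted.

A policy $\nu$ has input law $Q=P_X\otimes\nu$, Riesz representer $\alpha=dQ/dP$, and counterfactual law
$$p_\nu=\int\psi_0(\cdot\mid w)\,Q(dw).$$
A *utility* is a measurable $g:\mathcal Y\to[-1,1]$. The value of $\nu$ is $p_\nu(g)=\int g\,dp_\nu$.

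**Nuisances.** We are given a representer estimate $\hat\alpha$ for each policy and a pilot generator $\hat\psi$, all fitted on separate data. The pilot has a jointly measurable density $\hat\psi(y\mid w)$ with respect to a $\sigma$-finite measure $dy$. We assume the following.

- **(A1) Overlap.** $0\le\hat\alpha\le C$, where $C\ge2$. The effective sample size is $N=n/C\ge2$.
- **(A2) Representer error.** $Q\ll P$ and $|\alpha-\hat\alpha|\le\varepsilon_\alpha\hat\alpha$ almost surely, where $\varepsilon_\alpha\le1/2$.
- **(A3) Pilot error.** $\int\mathrm{TV}\big(\psi_0(\cdot\mid w),\hat\psi(\cdot\mid w)\big)\,Q(dw)\le\varepsilon_\psi\le1$.

The lower bounds use one further condition.

- **(B) Nondegeneracy.** There is a default intervention $a_\varnothing$, such as not running the experiment, under which the pilot returns a fixed outcome $y_\varnothing$. There are infinitely many other inputs, and the pilot is atomless at each of them. Also, $\varepsilon_\psi\ge N^{-1/2}$.

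**Objective.** Fix $\hat\psi,n,C,\varepsilon_\alpha,\varepsilon_\psi$. An *instance* consists of $(P_X,\pi_b,\psi_0)$ and two policies $\nu_0,\nu_1$ with representer estimates, such that (A1)–(A3) hold for both policies. Write $p_0,p_1$ for their counterfactual laws.

A *generator* is any randomized procedure that sees the data, the policies and the nuisances, and returns probability laws $\hat p_0,\hat p_1$. The utility is revealed afterwards, and the user selects $\hat b\in\arg\max_b\hat p_b(g)$. Define $\mathrm{Err}$ and $\mathrm{Reg}$ as the smallest numbers such that, for every instance, utility $g$ and $b\in\{0,1\}$,
$$
\mathbb P\big(|\hat p_b(g)-p_b(g)|>\mathrm{Err}\big)\le\tfrac1{100},
\qquad
\mathbb P\big(\max\{p_0(g),p_1(g)\}-p_{\hat b}(g)>\mathrm{Reg}\big)\le\tfrac1{50}.
$$
Thus $\mathrm{Reg}\le2\,\mathrm{Err}$. Accuracy in total variation implies small $\mathrm{Err}$, so our lower bounds apply to that criterion too. They also allow retargeting at either policy, since the generator is told both.

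**Information.** For an input law $Q$, let $q(y)=\int\hat\psi(y\mid w)\,Q(dw)$. With $W\sim Q$ and $Y\sim\hat\psi(\cdot\mid W)$, define
$$
\Gamma_Q(\kappa)=\mathbb P\big(\hat\psi(Y\mid W)>\kappa\,q(Y)\big),
\qquad
\Gamma(\kappa)=\sup_Q\Gamma_Q(\kappa).
$$
This is the tail of the information spectrum of the pilot, viewed as a channel (Han and Verdú, 1993). Informally, it is the chance that a rollout singles out its own input among $\kappa$ candidates.

**Approach.** Theorem 1 bounds the error of a resampler in terms of $\Gamma_Q$, and Corollary 1.1 converts this into regret. Theorem 2 gives the converse. Theorem 3 then describes the trade-off between $\mathrm{Err}$ and $\mathrm{Reg}$. Throughout, $\lesssim$ hides only universal constants. Proofs are in Appendix A.

### 2.1 Step 1. Counterfactual Generation: Doubly Robust Resampling

The resampler has three components.

**1. Donors.** Logged outcomes are retained with probability proportional to $\hat\alpha$. If the representer is correct, they already follow $p_\nu$.

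**2. A race between voters.** Further inputs are labeled $1$ if drawn from the target, and $0$ if drawn from the reweighted logs. Each donor ranks these *voters* by the randomly perturbed pilot likelihood of its outcome. It receives one copy for each $1$ ahead of the first $0$.

If the representer is correct, the labels are fair coins and the expected count is one, whatever the pilot. If the pilot is correct, the expected count approximates the density ratio, at that outcome, that the first step missed.

The ranking is priority sampling (Duffield et al., 2007), and the race resembles the two-coin method (Gonçalves et al., 2017). Lin et al. (2023) use matching counts as density ratios in covariate space.

**3. Load control.** Under an incorrect pilot, many donors may consult the same few voters. A convex program switches off enough of their corrections to control the variance.

> **Algorithm 1: Doubly robust resampling.** Inputs: data, $\nu,\hat\alpha,\hat\psi,C$, and a confidence parameter $s\ge2$.
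>
> 1. Retain each cluster in the first half of the data as a donor with probability $\hat\alpha(W)/C$.
> 2. For each cluster in the second half, do one of three things. With probability $1/(2C)$, draw $A'\sim\nu(\cdot\mid X)$ and create the voter $(V,\xi)=((X,A'),1)$. With probability $\hat\alpha(W)/(2C)$, create the voter $(W,0)$. Otherwise discard the cluster.
> 3. Let $k$ be the smaller of the two counts. Keep the first $k$ donors and the first $k$ voters.
> 4. Draw independent $U_{ij}\sim\mathrm{Unif}(0,1)$ and set $S_{ij}=U_{ij}/\hat\psi(Y_i\mid V_j)\in(0,\infty]$. Let $\rho_{ij}$ be the rank of $S_{ij}$ among $S_{i1},\dots,S_{ik}$, in increasing order with ties broken by index.
> 5. Let $M_i$ be the number of labels $1$ before the first label $0$ in this order. Set $M_i=k+1$ if there is no label $0$.
> 6. With $K_0$ a sufficiently large universal constant, choose $\lambda\in[0,1]^k$ to maximize $\sum_i\lambda_i$ subject to
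> $$\Lambda(\lambda):=\Big[\sum_j\Big(\sum_i\lambda_ie^{-\rho_{ij}/(4s)}\Big)^2\Big]^{1/2}\le K_0s\sqrt k.$$
> 7. Return $\hat p_\nu\propto\sum_i(1-\lambda_i+\lambda_iM_i)\,\delta_{Y_i}$, or any law if this measure is zero.

The algorithm uses $k^2$ likelihood evaluations and one second-order cone program. It does not need to know $\varepsilon_\alpha$, $\varepsilon_\psi$ or $\Gamma_Q$.

**Theorem 1 (Error of the resampler).** *Assume (A1)–(A3). For each utility $g$, with probability at least $1-9e^{-s}$,*
$$
|\hat p_\nu(g)-p_\nu(g)|\lesssim
\underbrace{\frac{s^{5/2}}{\sqrt N}}_{\text{sampling}}
+\underbrace{\varepsilon_\alpha\varepsilon_\psi}_{\text{doubly robust}}
+\underbrace{\varepsilon_\alpha\,\Gamma_Q\Big(\frac{N}{320\,s\log N}\Big)}_{\text{information}} .
$$

A union bound gives a guarantee for policy learning.

**Corollary 1.1 (Regret of the resampler).** *Let $\Pi$ be a finite class of policies satisfying (A1)–(A3). For each utility $g$, with probability at least $1-9|\Pi|e^{-s}$, the maximizer of $\hat p_\nu(g)$ over $\Pi$ has regret at most twice the largest of the bounds in Theorem 1.*

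### 2.2 Steps 2–3. Minimax Error and the Price of Fidelity

The information term cannot be removed by another algorithm. Define
$$
\Phi(\gamma)=N^{-1/2}+\varepsilon_\alpha\varepsilon_\psi+\min\{\varepsilon_\psi,\ \varepsilon_\alpha\gamma\},
$$
so that $\Phi(0)$ is the doubly robust rate. For a small universal constant $c_0>0$, set
$$\Gamma_-=\Gamma(10^4N),\qquad \Gamma_+=\Gamma(c_0N/\log N).$$

**Theorem 2 (Minimax error of generation).** *For every pilot satisfying (B),*
$$\Phi(\Gamma_-)\ \lesssim\ \inf_{\text{generators}}\mathrm{Err}\ \lesssim\ \Phi(\Gamma_+).$$

When $\Gamma_+\lesssim\varepsilon_\psi$, one generator attains the doubly robust rate in both error and regret. When $\Gamma_-$ is of constant order, the optimal error is of order $N^{-1/2}+\min\{\varepsilon_\alpha,\varepsilon_\psi\}$. Two nuisances are then worth no more than the better one.

A lower bound on error need not bound regret, because errors shared by both policies cancel. The next result shows how large those shared errors must be.

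**Theorem 3 (The price of fidelity).** *There are universal constants $c_1,C_1>0$ such that the following hold.*

*(i)* **Accurate generators decide worse.** *Assume (B). Let $\kappa\ge10^4N$ satisfy $\min\{\varepsilon_\psi,\varepsilon_\alpha\Gamma(\kappa)\}\ge C_1N^{-1/2}$. Then, for every generator,*
$$
\mathrm{Err}\le c_1\,\Gamma(\kappa)\,\frac{\log(\kappa/N)}{\log\kappa}
\quad\Longrightarrow\quad
\mathrm{Reg}\ge c_1\min\{\varepsilon_\psi,\ \varepsilon_\alpha\Gamma(\kappa)\}.
$$

*(ii)* **A deliberate error restores double robustness.** *For every pilot, there is a generator with*
$$\mathrm{Reg}\lesssim\Phi(0),\qquad \mathrm{Err}\lesssim\Phi(0)+\Gamma_+ .$$

To read the two theorems together, suppose that $\Gamma_-$ and $\Gamma_+$ have the same order $\Gamma$, and that $\Phi(\Gamma)\gg\Phi(0)$.

| Permitted error $\eta$ | Best attainable regret |
|---|---|
| $\eta\ll\Phi(\Gamma)$ | no such generator exists |
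| $\Phi(\Gamma)\ll\eta\ll\Gamma/\log N$ | of order $\Phi(\Gamma)$ |
| $\eta\gg\Gamma$ | at most of order $\Phi(0)$ |

**Why fidelity costs regret.** In the hard instances, each input has its own region of outcomes. On one half of that region, the counterfactual mass falls when the input's logging propensity rises. An observation of the input is never evidence for a lower propensity. The only evidence in favor of that half is therefore the absence of observations, which is weak when inputs are rare.

AIPW uses the strong negative evidence by subtracting mass. A generator can imitate subtraction only by adding false mass to the competing policy. The generator in (ii) does exactly this.

In the instances for (i), both $\alpha/\hat\alpha$ and $\psi_0/\hat\psi$ are uniformly close to one. When $\Gamma(\kappa)$ is of constant order, the lower bound therefore persists under uniform relative error bounds on both nuisances.

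## 3 Examples

### 3.1 Representations and video models

Suppose the pilot depends on its input through a representation with $J$ values. The ratio $\hat\psi(y\mid w)/q(y)$ is at most the inverse probability of the value taken at $w$, so $\Gamma(\kappa)\le J/\kappa$. Generation is doubly robust once $N/\log N\gtrsim J/\varepsilon_\psi$, however rich the outcomes are. Only the pilot needs to have this structure exactly.

At the other extreme, suppose the outcome identifies which of more than $\kappa$ inputs produced it, as when a video contains its conditioning frames. Taking $Q$ uniform on those inputs gives $\Gamma(\kappa)=1$.

### 3.2 Interacting units

Consider clusters of $m$ units. Away from the default, let
$$\hat\psi(y\mid w)=\prod_{j=1}^m\varphi\big(y_j\mid f_j(w)\big).$$
Here $f_j(w)$ is the exposure of unit $j$, which lies in a fixed finite set and may depend on the whole cluster. Assume that every exposure vector is attainable, and that the default and atomlessness conditions of (B) hold with infinitely many inputs. Let $I^*$ be the Shannon capacity of $\varphi$, the largest possible mutual information between an exposure and its outcome.

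**Corollary 3.1 (Transition at capacity).** *Let $N=e^{mI}$ and $\varepsilon_\alpha=\varepsilon_\psi=N^{-a}$, with $I>0$ and $0<a\le1/4$ fixed. The following hold for large $m$.*

*(i) If $I>I^*$, some generator has error exponentially small in $m$ and regret $O(N^{-2a})$.*

*(ii) If $I<I^*$, regret $O(N^{-2a})$ is still attainable. However, there is $\eta_0>0$, independent of $m$, such that every generator with $\mathrm{Err}\le\eta_0$ has $\mathrm{Reg}\gtrsim N^{-a}$.*

At the customary nuisance rate $a=1/4$, case (ii) separates regret $N^{-1/4}$ from regret $N^{-1/2}$.

## 4 Conclusion

Whether a good generator can match a doubly robust decision-maker depends on how much the pilot's outcomes reveal about their inputs. If they reveal less than about $\log N$ nats, one resampled dataset serves every utility at the doubly robust rate. If they reveal more, fidelity and regret conflict, whichever training method is used.

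Logarithmic gaps remain in the level of $\Gamma$ and in the fidelity threshold. The upper bounds use pilot likelihoods and a uniform bound on the representer error. We have not determined the full rate under mean-square nuisance errors.

---

# Supplementary Material

## A Proofs

### A.1 Setup

Fix a policy. Let $R=\hat\alpha P$, let $Z$ be its total mass, and set $o=dQ/dR$ and $r(y)=\int\hat\psi(y\mid w)\,R(dw)$. By (A2),
$$
|o-1|\le\varepsilon_\alpha,\qquad \tfrac23Q\le R\le2Q,\qquad \tfrac23\le Z\le2. \tag{1}
$$
Together with (A3), this gives, for every $|G|\le1$,
$$
\Big|\iint G(w,y)\,(\hat\psi-\psi_0)(dy\mid w)\,(Q-R)(dw)\Big|\le4\varepsilon_\alpha\varepsilon_\psi. \tag{2}
$$
Given a level $\kappa$, define
$$
\gamma(y)=\frac1{q(y)}\int\hat\psi(y\mid w)\,1\{\hat\psi(y\mid w)>\kappa q(y)\}\,Q(dw),
\qquad
\mathcal L=\{y:0<q(y)<\infty,\ \gamma(y)\le\tfrac12\}.
$$
Then
$$
\int\gamma q\,dy=\Gamma_Q(\kappa),\qquad\int_{\mathcal L^c}q\,dy\le2\Gamma_Q(\kappa). \tag{3}
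$$

We write $\|\cdot\|_s$ for the $L^s$ norm. By Markov's inequality, $|F|\le e\|F\|_s$ with probability at least $1-e^{-s}$. For a sum $F$ of independent $[0,1]$-valued variables with $\mathbb EF\le u$, we use the Chernoff bounds
$$\mathbb Ee^F\le e^{2u},\qquad\mathbb P(F\ge2u)\le e^{-u/3},\qquad\mathbb P(F\le\tfrac12\mathbb EF)\le e^{-\mathbb EF/8}.$$

### A.2 Moment Bounds

**Lemma 4.** *Let $F$ be a function of independent variables $\zeta_1,\dots,\zeta_J$, and let $F_j$ not depend on $\zeta_j$. For $s\ge2$,*
$$\|F-\mathbb EF\|_s^2\le4s\sum_j\|F-F_j\|_s^2.$$

*Proof.* Martingale differences satisfy $\|\sum_jd_j\|_s^2\le(s-1)\sum_j\|d_j\|_s^2$ (Rio, 2009). The Doob differences of $F$ are
$$d_j=\mathbb E[F-F_j\mid\zeta_{\le j}]-\mathbb E[F-F_j\mid\zeta_{<j}],$$
so $\|d_j\|_s\le2\|F-F_j\|_s$. ∎

**Lemma 5.** *Take $k$ independent bits whose odds of being $1$ are $o_1,\dots,o_k\in[1-\varepsilon_\alpha,1+\varepsilon_\alpha]$. Let $T$ be the position of the first $0$, or $k+1$ if there is none. Let $M=T-1+1\{T=k+1\}$ and $o_{k+1}=1$.*

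*(a) $\mathbb EM=\sum_{l=1}^{k+1}\mathbb P(T=l)\,o_l$. In particular, $|\mathbb EM-1|\le\varepsilon_\alpha$.*

*(b) $\mathbb P(T>l)\le(3/5)^l$ and $\|M\|_s\lesssim s$. If $M'$ is the count after deleting bit $l$, then $\|M-M'\|_s\lesssim s\,e^{-l/(4s)}$.*

*Proof.* We have $\mathbb EM=\sum_{l\le k}\mathbb P(T>l)+\mathbb P(T=k+1)$. For $l\le k$, $\mathbb P(T>l)=o_l\,\mathbb P(T=l)$. This proves (a).

Each bit equals $1$ with probability at most $3/5$. This gives the tail bound, and hence $\|M\|_{2s},\|M'\|_{2s}\lesssim s$. The two counts differ only if $T\ge l$, which has probability at most $e^{-(l-1)/2}$. Cauchy–Schwarz completes (b). ∎

### A.3 Proof of Theorem 1

We may assume $N\ge32s$, since otherwise the bound is trivial. By (1), the expected numbers of donors and of voters are each at least $N/4$. Hence $k\ge N/8$, except with probability $2e^{-N/32}\le2e^{-s}$.

Condition on which clusters were retained, with $k\ge N/8$. Donors and voters are then independent i.i.d. samples. Donor inputs have law $R/Z\le3Q$. Voter inputs have law $(Q+R)/(1+Z)\ge Q/2$, and the label of a voter $V$ has odds $o(V)$.

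Set $\kappa=N/(320s\log N)$ and abbreviate $\Gamma=\Gamma_Q(\kappa)$. Since $k/\log k\ge N/(8\log N)$,
$$
e^{-k/(40s\kappa)}\le1/k. \tag{4}
$$

**Decomposition.** Couple each donor outcome maximally with a pilot outcome $Y_i^\circ\sim\hat\psi(\cdot\mid W_i)$, independently across donors. Then $\mathbb P(Y_i\ne Y_i^\circ)\le3\varepsilon_\psi$, and $Y_i^\circ$ has density $r/Z\le3q$. A superscript $\circ$ marks a quantity computed from the pilot outcomes, with the same voters and uniforms.

Let $\chi_i=1\{Y_i^\circ\in\mathcal L\}$, and define
$$
F=\sum_i\chi_ig(Y_i^\circ)(M_i^\circ-1),\qquad H=\sum_i\lambda_ig(Y_i)(M_i-1)-F.
$$
The unnormalized output satisfies
$$
\hat m(g):=\frac Zk\sum_i(1-\lambda_i+\lambda_iM_i)g(Y_i)
=\underbrace{\frac Zk\sum_ig(Y_i)}_{\text{I}}+\underbrace{\frac ZkF}_{\text{II}}+\underbrace{\frac ZkH}_{\text{III}} .
$$
Let $\mathcal F$ be generated by the donors, their pilot outcomes, the voter inputs and the uniforms. The ranks and $\lambda$ are $\mathcal F$-measurable. Given $\mathcal F$, the labels are independent with odds $o(V_j)$.

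**Loads.** For $y\in\mathcal L$ and $t\le t_y:=1/(\kappa q(y))$, a score $S=U/\hat\psi(y\mid V)$ satisfies
$$
\mathbb P(S<t)=\mathbb E\min\{1,t\hat\psi(y\mid V)\}\ge\tfrac12\,t\,q(y)\big(1-\gamma(y)\big)\ge\tfrac14\,t\,q(y). \tag{5}
$$
Fix a voter $j$, and condition on $V_j$ and on $(Y_i^\circ,U_{ij})_{i\le k}$. If $\chi_i=1$, put $z_i=\min\{q(Y_i^\circ)S_{ij}^\circ,1/\kappa\}$. By (5), $\rho_{ij}^\circ-1$ dominates a $\mathrm{Bin}(k-1,z_i/4)$ variable. The conditional mean of $e^{-\rho_{ij}^\circ/4}$ is therefore at most $e^{-kz_i/40}$. Equivalently, the conditional $L^s$ norm of $\chi_ie^{-\rho_{ij}^\circ/(4s)}$ is at most
$$\phi_i=\chi_i\,e^{-kz_i/(40s)}.$$

Given only $V_j$, the $\phi_i$ are independent and lie in $[0,1]$. Integrating over $U_{ij}$ and then over $Y_i^\circ$, and using (4),
$$
\mathbb E[\phi_i\mid V_j]\le\frac1k+\int_{\mathcal L}\frac{40s\,\hat\psi(y\mid V_j)}{k\,q(y)}\,3q(y)\,dy\le\frac{121s}k .
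$$
The conditional Minkowski inequality and the first Chernoff bound now give
$$
\Big\|\sum_i\chi_ie^{-\rho_{ij}^\circ/(4s)}\Big\|_s\le\Big\|\sum_i\phi_i\Big\|_s\lesssim s. \tag{6}
$$
By Minkowski's inequality in $L^{s/2}$, $\|\Lambda^\circ(\chi)\|_s\lesssim s\sqrt k$. We fix $K_0$ so that the event
$$E=\{\Lambda^\circ(\chi)\le K_0s\sqrt k\}\in\mathcal F$$
has probability at least $1-e^{-s}$.

Call donor $i$ *good* if $\chi_i=1$ and $Y_i=Y_i^\circ$, and let $B$ count the other donors. On $E$, the indicator vector of the good donors is feasible in line 6. Hence
$$
\sum_i(1-\lambda_i)\le B. \tag{7}
$$
By (3), $\mathbb EB\le k(3\varepsilon_\psi+6\Gamma)$. Thus $B\lesssim k(\varepsilon_\psi+\Gamma)+s$ with probability at least $1-e^{-s}$.

**Term I.** By Hoeffding's inequality, with probability at least $1-e^{-s}$,
$$\mathrm I=\iint g(y)\,\psi_0(dy\mid w)\,R(dw)+O\big(\sqrt{s/k}\big).$$

**Term II.** *Step 1: Mean.* Condition on $Y_i^\circ=y\in\mathcal L$ and on that donor's scores, but not on the voter inputs. The labels are again independent.

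Given $V=v$, a finite score has density $\hat\psi(y\mid v)1\{t\hat\psi(y\mid v)\le1\}$ at $t$. The odds of a label with score $t$ are therefore the average of $o$ under the measure $\hat\psi(y\mid v)R(dv)$, restricted to $\{v:t\hat\psi(y\mid v)\le1\}$. For an infinite score, they are the $R$-average of $o$ over $\{v:\hat\psi(y\mid v)=0\}$. All these odds lie within $\varepsilon_\alpha$ of one.

The unrestricted average is $q(y)/r(y)$. If $t<t_y$, then by (1) the restriction removes at most a fraction $3\gamma(y)$ of the measure. The odds are then within $6\varepsilon_\alpha\gamma(y)$ of $q(y)/r(y)$.

Let $J$ count the scores below $t_y$. By (5) and (4), $\mathbb E(3/5)^J\le e^{-k/(10\kappa)}\le1/k$. Lemma 5 yields
$$
\Big|\mathbb E[M_i^\circ\mid Y_i^\circ=y]-\frac{q(y)}{r(y)}\Big|\le6\varepsilon_\alpha\gamma(y)+\frac{2\varepsilon_\alpha}k .
$$
Integrate this against $r$ on $\mathcal L$. Outside $\mathcal L$, use $|q-r|\le2\varepsilon_\alpha q$. By (3),
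$$
\mathbb E[\mathrm{II}]=\int g\,(q-r)\,dy+O\big(\varepsilon_\alpha(\Gamma+1/k)\big).
$$

*Step 2: Fluctuation.* The variable $F$ is a function of the independent coordinates $Y_i^\circ$, $i\le k$, and $(V_j,\xi_j,(U_{ij})_i)$, $j\le k$. Deleting a donor changes $F$ by $O(s)$ in $L^s$. Deleting a voter changes it by $O(s^2)$ in $L^s$: apply Lemma 5(b) and Minkowski's inequality given $\mathcal F$, and then use (6). Lemma 4 gives
$$\|F-\mathbb EF\|_s\lesssim s^{5/2}\sqrt k.$$

**Term III.** Work conditionally on $\mathcal F$, on the event $E$. A good donor has $M_i=M_i^\circ$, so by Lemma 5(a) it contributes at most $\varepsilon_\alpha(1-\lambda_i)$ in absolute value to the mean of $H$. Any other donor contributes at most $2\varepsilon_\alpha$. By (7),
$$\big|\mathbb E[H\mid\mathcal F]\big|\le3\varepsilon_\alpha B.$$
Now apply Lemma 4 to the labels, deleting a voter from every race while keeping $\lambda$ fixed. By Lemma 5(b), the conditional $L^s$ norm of $H-\mathbb E[H\mid\mathcal F]$ is
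$$\lesssim s^{3/2}\big(\Lambda(\lambda)+\Lambda^\circ(\chi)\big)\lesssim s^{5/2}\sqrt k.$$

**Conclusion.** By (2), the leading parts of I and II sum to $p_\nu(g)$, up to $4\varepsilon_\alpha\varepsilon_\psi$. Markov's inequality for the two fluctuations gives
$$|\hat m(g)-p_\nu(g)|\lesssim s^{5/2}/\sqrt N+\varepsilon_\alpha(\varepsilon_\psi+\Gamma).$$
The same bound holds for the constant utility $1$, at the cost of two more exceptional events. Finally, $\hat m=\hat m(1)\hat p_\nu$, so $|\hat p_\nu(g)-\hat m(g)|\le|\hat m(1)-1|$. The exceptional probabilities sum to at most $9e^{-s}$. ∎

### A.4 Hard Instances

Assume (B). A *code* of size $K$ consists of:

- inputs $w_j=(x_j,a_j)$, $j\le K$, with repeats allowed;
- a kernel $\psi_1$ that returns $y_\varnothing$ with probability one under the default, and with probability zero otherwise;
- disjoint sets $D_j=D_j^+\sqcup D_j^-\subseteq\mathcal Y\setminus\{y_\varnothing\}$.

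Writing $d_j=\psi_1(D_j\mid w_j)$, we require
$$
\psi_1(D_j^\pm\mid w_j)=\frac{d_j}2,\qquad
\sum_{l\ne j}\psi_1(D_j\mid w_l)\le\frac{d_j}4,\qquad
\sup_w\mathrm{TV}\big(\psi_1(\cdot\mid w),\hat\psi(\cdot\mid w)\big)\le\frac{\varepsilon_\psi}2. \tag{8}
$$
The *strength* of the code is $d=K^{-1}\sum_jd_j$. An index is *active* if $d_j>0$. An active input is not a default and, by (8), is not repeated. For inactive $j$ we take $D_j=\emptyset$.

**Lemma 6.** *For every $K$, there is a code with $\psi_1=\hat\psi$ and $d\ge\Gamma(8K)/4-1/K$. There is also a code with $d=\varepsilon_\psi/2$.*

*Proof.* The first construction is random coding in the style of Shannon (1957). Choose $Q$ with $\Gamma_Q(8K)\ge\Gamma(8K)/2$, draw the $w_j$ independently from $Q$, and set
$$D_j=\Big\{y:\hat\psi(y\mid w_j)>4\sum_{l\ne j}\hat\psi(y\mid w_l)\Big\}.$$
These sets are disjoint and satisfy the middle condition in (8). If $\hat\psi(y\mid w_j)>8Kq(y)$, then Markov's inequality gives $y\in D_j$ with probability at least $1/2$ over the other inputs. Some draw therefore has strength at least $\Gamma(8K)/4$. Removing $y_\varnothing$ affects at most one set, and costs at most $1/K$. Atomlessness allows each active set to be halved.

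For the second code, take distinct non-default inputs and $2K$ distinct outcomes $y_j^\pm\ne y_\varnothing$. With $d=\varepsilon_\psi/2$, set $D_j^\pm=\{y_j^\pm\}$ and
$$\psi_1(\cdot\mid w_j)=(1-d)\hat\psi(\cdot\mid w_j)+\tfrac d2\big(\delta_{y_j^+}+\delta_{y_j^-}\big).$$
Let $\psi_1=\hat\psi$ at all other inputs. ∎

**Construction.** Fix a code with $d>0$ and $K\ge1000N$. Put
$$\theta=\tfrac13\min\{\varepsilon_\alpha,\varepsilon_\psi/d\}\le\tfrac16,\qquad\Delta=\theta d.$$
As in Robins et al. (2009), we perturb both nuisances by common random signs. Let $\tau_j$ be independent uniform signs for active $j$, and let $\tau_j=0$ otherwise. Define
$$
\tilde P_\tau=\frac1K\sum_j\Big[\frac{1+\theta\tau_j}C\,\delta_{w_j}+\Big(1-\frac1C\Big)\delta_{(x_j,a_\varnothing)}\Big],
$$
$$
\psi_\tau(dy\mid w_j)=\big[1+\theta\tau_j(1_{D_j^+}-1_{D_j^-})(y)\big]\,\psi_1(dy\mid w_j),
$$
with $\psi_\tau=\psi_1$ elsewhere. The true outcome kernel is $\psi_\tau$. The logged input law is $\tilde P_\tau/Z_\tau$, where $Z_\tau=1+\theta\sum_j\tau_j/(CK)$.

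Policy $\nu_0$ always plays the default. Policy $\nu_1$ plays $a_j$, for $j$ uniform among the indices with $x_j=x$. The supplied representers are the exact ones at $\theta=0$. Nothing given to the generator, apart from the data, depends on $\tau$.

Let $\bar\tau_j$ be the average of $\tau_l$ over $\{l:x_l=x_j\}$. The input law of $\nu_1$ is
$$
Q_1=\frac1{KZ_\tau}\sum_j\Big(1+\frac{\theta\bar\tau_j}C\Big)\delta_{w_j}, \tag{9}
$$
and each index has weight between $0.8/K$ and $1.2/K$. Set
$$D^-=\bigcup_jD_j^-,\qquad g_\tau=-\sum_j\tau_j1_{D_j^-}.$$

To generate data, draw a Poisson process with intensity $2n\,\tilde P_\tau\otimes\psi_\tau$. Run the generator on $n$ of its points, chosen and ordered uniformly at random. If there are fewer than $n$ points, return fixed laws. Given $\tau$ and at least $n$ points, the generator receives an i.i.d. sample from the instance. For active $j$, let $n_j$ count the Poisson points with input $w_j$, and let $n_{\max}=\max_jn_j$.

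**Lemma 7.** *There is a universal $C_2$ such that the following hold when $\Delta\ge C_2N^{-1/2}$.*

*(a) Every instance satisfies (A1)–(A3), with $p_1(D^-)\le2d$ and $p_0(D^-)=0$.*

*(b) With probability at least $0.98$, there are at least $n$ points and $p_1(g_\tau)\ge\Delta/10$.*

*(c) For every generator and each $v\in\{0,1\}$, with probability at least $1/4$,*
$$\hat p_1(g_\tau)-v\,\hat p_0(g_\tau)\le\frac\theta{125}\,\hat p_1(D^-)+12\,v\,\theta\,n_{\max}\,\hat p_0(D^-).$$

*Proof.* (a) The supplied representers are at most $C$ for $\nu_1$, and at most $C/(C-1)\le C$ for $\nu_0$. The perturbation multiplies $\tilde P_\tau$ and its covariate marginal by factors in $[1-\theta,1+\theta]$. Hence $|\alpha/\hat\alpha-1|\le2\theta/(1-\theta)\le\varepsilon_\alpha$ wherever $\hat\alpha>0$, and $\alpha=0$ elsewhere.

The pilot error is zero under $\nu_0$. By (8) and (9), it is at most $\varepsilon_\psi/2+0.6\,\theta d\le\varepsilon_\psi$ under $\nu_1$. Also by (8),
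$$
\frac1K\sum_{j,l}\psi_1(D_l^-\mid w_j)\le\frac34d. \tag{10}
$$
With (9), this gives $p_1(D^-)\le2d$. Finally, $p_0=\delta_{y_\varnothing}$.

(b) Direct calculation gives
$$\int g_\tau\,d\psi_\tau(\cdot\mid w_j)=\frac{\theta d_j}2-\sum_l\tau_l\,\psi_1(D_l^-\mid w_j).$$
Since $\mathbb E[\bar\tau_j\tau_l]\le1$ and $C\ge2$, equations (9) and (10) imply
$$\mathbb E\big[Z_\tau p_1(g_\tau)\big]\ge\frac{\theta d}2-\frac\theta C\cdot\frac34d\ge\frac\Delta8.$$

Flipping one sign $\tau_l$ changes $Z_\tau Q_1$ by $O(1/K)$ in total variation. It changes the kernel only at $w_l$ and the utility only on $D_l^-$, and both have mass $O(1/K)$. By the Efron–Stein inequality, $Z_\tau p_1(g_\tau)$ has variance $O(1/K)$. Moreover, $\mathbb E(Z_\tau-1)^2\le1/K$. Chebyshev's inequality gives
$$\mathbb P\big(p_1(g_\tau)<\Delta/10\big)\lesssim\frac1{K\Delta^2}.$$
The Poisson count has mean at least $11n/6$, and $n\ge N\ge C_2^2$. For large $C_2$, each of the two failures has probability at most $0.01$.

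(c) Condition on the Poisson process and on all randomness used to run the generator. Let $n_j^\pm$ count the points at $w_j$ with outcome in $D_j^\pm$. The likelihood is proportional to the product, over active $j$, of
$$e^{-\beta\theta\tau_j}(1+\theta\tau_j)^{n_j+n_j^+}(1-\theta\tau_j)^{n_j^-},\qquad\beta=\frac{2N}K\le\frac1{500}.$$
The signs are therefore conditionally independent, with means
$$t_j=\tanh\big[(n_j+n_j^+-n_j^-)\operatorname{artanh}\theta-\beta\theta\big].$$
Since $0\le n_j+n_j^+-n_j^-\le2n_j$, we obtain the one-sided bound
$$
-\beta\theta\le t_j\le3\theta n_j. \tag{11}
$$

Put $u_j=\hat p_1(D_j^-)-v\,\hat p_0(D_j^-)$. Couple each $\tau_j$ monotonically with a fair sign $\tau_j'$, independently across $j$. Then
$$\hat p_1(g_\tau)-v\,\hat p_0(g_\tau)=-\sum_ju_j\tau_j\le-\sum_ju_j\tau_j'+\sum_j\big[u_j(\tau_j'-\tau_j)\big]_+ .$$
The first term on the right is symmetric, so it is nonpositive with probability at least $1/2$. By monotonicity of the coupling and (11), the second has mean
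$$\sum_j(-u_jt_j)_+\le\beta\theta\,\hat p_1(D^-)+3v\theta\,n_{\max}\,\hat p_0(D^-).$$
It exceeds four times this bound with probability at most $1/4$. This proves (c). ∎

### A.5 Proof of Theorem 2

**Upper bound.** Theorem 1 with $s=7$ gives $\mathrm{Err}\lesssim\Phi(0)+\varepsilon_\alpha\Gamma_+$. The plug-in law
$$\frac1n\sum_i\int\hat\psi(\cdot\mid X_i,a)\,\nu(da\mid X_i)$$
has $\mathrm{Err}\lesssim n^{-1/2}+\varepsilon_\psi$, by (A3) and Hoeffding's inequality. Use whichever has the smaller bound.

**Sampling term.** Take one non-default input $w$, logged with probability $1/C$, and log the default otherwise. Let $\nu_1$ select $w$, let $\nu_0$ select the default, and supply exact representers. Choose $g=\pm1$ on two halves of $\hat\psi(\cdot\mid w)$.

Consider the outcome laws $(1\pm ug)\hat\psi(\cdot\mid w)$ with $u=1/(4\sqrt N)$. Both satisfy (A3), and their values are $\pm u$. The Kullback–Leibler divergence between the two samples is $Nu\log\frac{1+u}{1-u}\le3/16$. By Pinsker's inequality, no test has both error probabilities at most $1/100$. Hence $\mathrm{Err}\ge u$.

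**Remaining terms.** Let $K=\lceil1000N\rceil$. Since $\varepsilon_\psi\ge N^{-1/2}\ge1/K$, the stronger of the two codes in Lemma 6 has $d\gtrsim\varepsilon_\psi+\Gamma_-$. Thus
$$\Delta\gtrsim\varepsilon_\alpha\varepsilon_\psi+\min\{\varepsilon_\psi,\varepsilon_\alpha\Gamma_-\}.$$
If $\Delta<C_2N^{-1/2}$, the sampling term proves the claim.

Otherwise, suppose that $\mathrm{Err}\le\Delta/20$. In each instance, apply this guarantee to $\hat p_1$ with the utilities $1_{D^-}$ and $g_\tau$. With probability at least $1/4-0.04$, both guarantees hold together with Lemma 7(b) and with Lemma 7(c) for $v=0$. On that event, $\hat p_1(D^-)\le3d$, so
$$p_1(g_\tau)-\hat p_1(g_\tau)\ge0.1\Delta-0.024\Delta>\Delta/20.$$
This is a contradiction. ∎

### A.6 Proof of Theorem 3

**Part (i).** Let $K=\lfloor\kappa/8\rfloor\ge1000N$, and use the first code of Lemma 6. For large $C_1$, the hypothesis gives $d\ge\Gamma(\kappa)/8$ and
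$$\Delta\ge\tfrac1{24}\min\{\varepsilon_\psi,\varepsilon_\alpha\Gamma(\kappa)\}\ge C_2N^{-1/2}.$$

Given $\tau$, each $n_j$ is Poisson with mean at most $3N/K\le(N/\kappa)^{1/2}$. Hence $\mathbb P(n_{\max}\ge l)\le K(N/\kappa)^{l/2}$ for integers $l\ge1$. With probability at least $0.99$, we therefore have $n_{\max}\le L$, for a number
$$1\le L\lesssim\frac{\log\kappa}{\log(\kappa/N)}.$$
For small $c_1$, the assumed error $\eta=\mathrm{Err}$ satisfies $\eta\le d/(1200L)$.

Let $f\ge d$ be the fraction of indices with a non-default input, and consider the utility
$$g=g_\tau+\frac\Delta{20f}\,1_{\{y_\varnothing\}}.$$
By (9), $(p_0-p_1)(\{y_\varnothing\})\in[0.8f,1.2f]$.

Apply the error guarantee to both policies, for each of the utilities $1_{D^-}$ and $1_{\{y_\varnothing\}}$. With probability at least $1/4-0.07$, these four guarantees hold together with $n_{\max}\le L$, Lemma 7(b), and Lemma 7(c) for $v=1$. On that event,
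$$\hat p_1(D^-)\le3d,\qquad\hat p_0(D^-)\le\eta,\qquad(\hat p_0-\hat p_1)(\{y_\varnothing\})\ge0.7f.$$
Consequently,
$$
\begin{aligned}
p_1(g)-p_0(g)&\ge0.1\Delta-0.06\Delta=\Delta/25,\\
\hat p_1(g)-\hat p_0(g)&\le0.024\Delta+0.01\Delta-0.035\Delta<0.
\end{aligned}
$$
The user selects the wrong policy. For some fixed $\tau$, this happens with probability at least $0.18>1/50$. Hence $\mathrm{Reg}\ge\Delta/25$.

**Part (ii).** We censor the revealing outcomes, resample the rest, and estimate the censored part by AIPW. We then remove the negative mass by adding a common measure to both policies.

We may assume that $N$ exceeds a universal constant. Let $\kappa=c_0N/\log N$. Steps 1 and 2 are carried out for each policy.

*Step 1: Censoring.* Let $n'=\lfloor n/4\rfloor$. Use the first $2n'$ covariates, with fresh interventions from $\nu$, to form two independent samples of size $n'$ from $Q$. Let $u(y)$ be $4\kappa$ times the average of $\hat\psi(y\mid W)$ over the first sample. Define
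$$\bar q(y)=\int\hat\psi(y\mid w)\,1\{\hat\psi(y\mid w)\le u(y)\}\,Q(dw),$$
and let $\tilde q(y)$ be the corresponding average over the second sample. Define the censored set $\mathcal H$ by
$$(w,y)\notin\mathcal H\iff\hat\psi(y\mid w)\le u(y)\le48\kappa\,\tilde q(y).$$
Each Chernoff bound in this step has failure probability at most $e^{-cn'/\kappa}$, for a universal $c>0$. This is at most $1/N$ when $c_0$ is small.

Fix $y\in\mathcal L$. In the first average, the terms that are at most $\kappa q(y)$ have mean in $[q(y)/2,q(y)]$. Their contribution lies in $[q(y)/4,2q(y)]$, except with probability $2/N$. By Markov's inequality, the other terms contribute at most $q(y)$, except with probability $\gamma(y)$. On these events,
$$\kappa q(y)\le u(y)\le12\kappa q(y),\qquad\bar q(y)\ge\frac{q(y)}2\ge\frac{u(y)}{24\kappa}.$$
Then $\tilde q(y)\ge u(y)/(48\kappa)$, except with probability $1/N$. When all of this holds, only inputs with $\hat\psi(y\mid w)>\kappa q(y)$ are censored at $y$. By (3),
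$$
\mathbb E\,(Q\otimes\hat\psi)(\mathcal H)\le4\Gamma_++3/N. \tag{12}
$$

Replace the outcome by a new symbol $\dagger$ whenever $(w,y)\in\mathcal H$, in both the data and the pilot. Condition (A3) is preserved, since both kernels pass through the same map. Let $\Gamma_Q^\dagger$ be the information tail of the censored pilot.

If $u(y)>48\kappa\tilde q(y)$, the censored pilot has density zero at $y$. Otherwise, its conditional density is at most $u(y)$, and its marginal density is $\bar q(y)\le q(y)$. So $y$ contributes to $\Gamma_Q^\dagger(96\kappa)$ only if
$$\bar q(y)<\frac{u(y)}{96\kappa}\quad\text{and}\quad\tilde q(y)\ge\frac{u(y)}{48\kappa}.$$
This has probability at most $1/N$. The symbol $\dagger$ contributes only if its marginal mass is below $1/(96\kappa)$. Therefore
$$
\mathbb E\,\Gamma_Q^\dagger(96\kappa)\le\frac1N+\frac1{96\kappa}\lesssim N^{-1/2}. \tag{13}
$$

*Step 2: A signed estimate with little negative mass.* Run Algorithm 1 on the remaining censored data, with $s$ a large constant, and call the output $\hat p^\dagger$. For small $c_0$, the level in Theorem 1 is at least $96\kappa$.

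For a utility $g$, set $g(\dagger)=0$ and
$$G(w,y)=g(y)1_{\mathcal H}(w,y),\qquad\bar G(w)=\int G(w,y)\,\hat\psi(y\mid w)\,dy.$$
Writing $\mathbb E_n$ for the average over the remaining uncensored data, define a signed measure on $\mathcal Y$ by
$$
\mu(g)=\hat p^\dagger(g)+\mathbb E_n\Big[\hat\alpha(W)\{G(W,Y)-\bar G(W)\}+\int\bar G(X,a)\,\nu(da\mid X)\Big].
$$
This measure is constructed without knowledge of $g$.

Each bound below holds with probability at least $1-10^{-4}$, after adjusting universal constants. By Theorem 1, (13) and Markov's inequality, the first term is within $O(\Phi(0))$ of $p_\nu(g)-(Q\otimes\psi_0)(G)$. Given $\mathcal H$, the second term estimates $(Q\otimes\psi_0)(G)$. Its bias is at most $4\varepsilon_\alpha\varepsilon_\psi$ by (2), and its variance is $O(1/N)$ because $\mathbb E\hat\alpha^2\le2C$. Hence
$$
|\mu(g)-p_\nu(g)|\lesssim\Phi(0). \tag{14}
$$

The negative part of $\mu$ has mass at most $\mathbb E_n[\hat\alpha(W)\int1_{\mathcal H}(W,y)\hat\psi(y\mid W)\,dy]$. By (1), (12) and Markov's inequality, this is $O(\Gamma_++1/N)$.

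Add the signed mass $1-\mu(1)$ at an arbitrary fixed outcome. By (14) with $g=1$, this mass is $O(\Phi(0))$. The adjusted measure has total mass one, still satisfies (14), and has negative mass $O(\Gamma_++\Phi(0))$.

*Step 3: Padding.* Let $\mu_0,\mu_1$ be the adjusted measures for the two policies, and let $\sigma$ be the sum of their negative parts. Return the probability laws
$$\hat p_b=\frac{\mu_b+\sigma}{1+\sigma(1)},\qquad b=0,1.$$
For every utility, $\hat p_1(g)-\hat p_0(g)$ has the same sign as $\mu_1(g)-\mu_0(g)$. So (14) gives $\mathrm{Reg}\lesssim\Phi(0)$. Moreover, $\mu_b-\hat p_b=\sigma(1)\hat p_b-\sigma$, so $|\hat p_b(g)-\mu_b(g)|\le2\sigma(1)$. This gives $\mathrm{Err}\lesssim\Phi(0)+\Gamma_+$. ∎

### A.7 Proof of Corollary 3.1

**Part (i).** Fix $I^*<I_1<I_2<I$. The capacity-achieving output law $\varphi^*$ satisfies $\mathrm{KL}(\varphi(\cdot\mid z)\,\|\,\varphi^*)\le I^*$ for every exposure $z$ (Kemperman, 1974). Mix it with a small multiple of the average of the finitely many laws $\varphi(\cdot\mid z)$. This gives a density $\bar\varphi$ for which all these divergences are below $I_1$ and all ratios $\varphi(\cdot\mid z)/\bar\varphi$ are bounded.

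By Chernoff's method, there is $c>0$ such that, for every non-default $w$ and $Y\sim\hat\psi(\cdot\mid w)$,
$$\mathbb P\big(\hat\psi(Y\mid w)>e^{mI_1}\bar\varphi^{\otimes m}(Y)\big)\le e^{-cm}.$$
Outside this event, $\hat\psi(Y\mid W)>e^{mI_2}q(Y)$ forces $q(Y)<e^{-m(I_2-I_1)}\bar\varphi^{\otimes m}(Y)$. Under any $Q$, the latter has probability at most $e^{-m(I_2-I_1)}$. The default outcome contributes at most $e^{-mI_2}$.

Thus $\Gamma(e^{mI_2})$ is exponentially small. For large $m$, it bounds $\Gamma_+$, and Theorem 3(ii) applies.

**Part (ii).** Attainability of regret $O(N^{-2a})$ is Theorem 3(ii). For the lower bound, fix $I<I_1<I^*$ and let $\kappa=e^{mI_1}$. Choose $Q$ so that the exposures are i.i.d. from a capacity-achieving law. By the law of large numbers,
$$\frac1m\log\frac{\hat\psi(Y\mid W)}{q(Y)}\to I^*\quad\text{in probability},$$
so $\Gamma(\kappa)\to1$. The ratio $\log(\kappa/N)/\log\kappa=1-I/I_1$ is a positive constant, and $N^{-a}\gg N^{-1/2}$. Theorem 3(i) gives the claim with $\eta_0=c_1(1-I/I_1)/2$. ∎
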